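# On the number of cuts needed to convexify a mixed 0-1 recourse problem at a nonextremal first-stage solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Sherali and Zhu for two-stage stochastic mixed 0-1 programs evaluates the convex envelope of a recourse function by a finite cutting plane routine. The routine writes the LP solution as a convex combination of vertices, selects a vertex that is most fractional in the highest-indexed fractional binary variable, and deletes it by a lift-and-project facet. We construct instances having one first-stage variable, $O(k)$ second-stage variables and constraints, and integer data of magnitude $O(k^2)$, on which this routine generates more than $2^{2^k}$ cuts when it is started without cuts at the midpoint of the first-stage box and executed in exact arithmetic. The bound holds for *every* choice of LP solutions, convex combinations, and facets, because each selected vertex violates exactly one eligible facet. A general upper bound matches it up to a logarithmic factor in the top exponent. At a vertex of the box, in contrast, suitable choices always give a singly exponential number of cuts.

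**Key words.** Two-stage stochastic mixed-integer programs – Lift-and-project – Cutting plane game – Convexification – Lower bounds

## 1. Introduction

In a two-stage stochastic mixed 0-1 program, each scenario contributes a *recourse function*

$$f(x)=\min\{g^Ty:\ Wy\ge r-Tx,\ y\ge0,\ y_j\text{ binary},\ \forall j\in J_2\} \tag{1}$$

of the first-stage decision $x$, which ranges over a box $\Omega$. Let $Z(\Omega)$ be the convex hull of the pairs $(x,y)$, $x\in\Omega$, that are feasible to (1). The convex envelope of $f$ over $\Omega$ is

$$LB(\bar x)=\min\{g^Ty:(\bar x,y)\in Z(\Omega)\}. \tag{2}$$

When $\bar x$ is a vertex of $\Omega$, Problem (2) is an ordinary mixed 0-1 program. It can then be solved by finitely many disjunctive cuts, following Jeroslow [8] and Balas et al. [2]. Sherali and Fraticelli [12] and Sen and Higle [11] build decomposition methods for binary first stages on such cuts.

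Sherali and Zhu [13] allow continuous first-stage variables, and must therefore solve (2) at nonextremal points. Their Algorithm SP does so by cutting off vertices that occur in a representation of the LP solution. They prove that it is finite [13, Proposition 6], but give no bound on its length. Later methods for general first stages, such as that of van der Laan and Romeijnders [14], use other families of cuts.

The lower bounds that we know for lift-and-project methods concern rank, as in Cook and Dash [5], or the length of cutting plane proofs, for which Dash [6] obtains exponential bounds. Proof length cannot give more than this for 0-1 programs, since such proofs simulate enumeration trees (see [6] and Basu et al. [3, Theorem 2.1]). An algorithm must separate its current point, and so it can be weaker than a proof. For general integer variables, this is shown by an example of Owen and Mehrotra [9], discussed in [3]. We know of no published lower bound beyond a single exponential for the finite 0-1 procedures above.

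In this paper, we show that Algorithm SP can require a *doubly* exponential number of cuts, however its free choices are made. Hence, no purification scheme, tie-breaking rule, or rule for choosing among facets improves its finiteness guarantee to a singly exponential one. Note that (2) itself can be solved as one linear program having $2^{|J_2|}$ copies of the constraints [1].

Our construction borrows two ideas. One is the folding of a convex curve to obtain many tangents from few constraints, due to Ben-Tal and Nemirovski [4] and, for the parabola, to Yarotsky [15]. The other is the repeated composition of a relation with itself, as in Davenport and Heintz [7]. The main work lies in forcing the algorithm to generate all the resulting inequalities while leaving it no other facet to choose.

As in [13], we make the following assumptions:

**A1.** All variables are bounded, and the second-stage variables are scaled onto $[0,1]$.

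**A2.** Problem (1) is feasible for every $x\in\Omega$.

Section 2 recalls the algorithm, states the main result, and derives two upper bounds. Section 3 develops the components of the construction, and Section 4 assembles them. Section 5 gives a numerical illustration, and Section 6 concludes the paper.

## 2. Algorithm SP and bounds on its length

Let the LP relaxation of (1), together with $x\in\Omega$, have $d$ variables and $m$ inequalities, including bounds. Number the binary variables $1,\dots,\kappa$. Let $\hat Z$ be the polytope defined by this relaxation and the cuts generated so far. We start without cuts, as happens in the first call made by the method of [13], and we use exact arithmetic.

**Algorithm SP** [13, Section 3.1].

**Step 1.** Find an optimal extreme point $\bar y$ of $\min\{g^Ty:(\bar x,y)\in\hat Z\}$. Stop if it satisfies the binary restrictions.

**Step 2.** Write $(\bar x,\bar y)$ as a convex combination, with positive weights, of vertices of $\hat Z$. Let $P$ consist of those vertices that violate a binary restriction. Stop if $P=\emptyset$.

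**Step 3.** Let $q$ be the largest index of a binary variable that is fractional in some member of $P$, and select $v\in P$ with $y_q$ closest to $1/2$. Let $\tilde Z$ be defined by the original inequalities and the cuts of index less than $q$. Add a facet inequality of

$$H=\operatorname{conv}(\tilde Z\cap\{y_q\text{ binary}\}) \tag{3}$$

that is violated by $v$, and give this cut the index $q$. If it deletes $(\bar x,\bar y)$, go to Step 1. Otherwise, remove the deleted points from $P$, and repeat Step 3 if $P\neq\emptyset$, or go to Step 2 if $P=\emptyset$. □

A *run* is any execution of these steps. In particular, we admit every representation in Step 2, and not just those found by the purification procedure used in [13].

If $H$ is not full-dimensional, we take the cut from a fixed description of $H$ having one inequality per facet and at most $2d$ inequalities for its affine hull. This convention plays no role in the lower bound, where every hull encountered is full-dimensional.

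**Proposition 1.** (**Main result**). *For each $k\ge1$, there is a problem* (1) *satisfying A1 and A2, with $\Omega=[0,1]$, $O(k)$ variables and constraints, and integer data of magnitude $O(k^2)$, such that every run of Algorithm SP at $\bar x=1/2$ begins with the same sequence of more than $2^{2^k}$ cuts (up to positive scaling). Before each of these cuts, the LP value is at most $LB(\bar x)-1$.*

The proof is given in Section 4. The next result shows that the order of growth is nearly the largest possible, and that a nonextremal $\bar x$ is needed.

**Proposition 2.** *Under A1 and A2, the following hold.*

(a) *Every run generates at most $m^{(d^2+3)^\kappa}$ cuts.*

(b) *If $\bar x$ is a vertex of $\Omega$, then some run terminates with fewer than $(d+2)^\kappa2^{\kappa(\kappa-1)/2}$ cuts.*

*Proof.* (a) Consider any finite initial part of a run. Let $m_q$ be $m$ plus the number of cuts of index at most $q$, and write $s=m_{q-1}\ge d+1$. For the index $q$, the system $\tilde Z$ takes at most $s$ different forms.

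Each corresponding hull $H$ has at most $s^d$ vertices, since these are vertices of $\tilde Z$. Its description therefore has at most $s^{d^2}+2d$ members. No cut is repeated, so $m_q\le s+s(s^{d^2}+2d)\le s^{d^2+3}$. Induction on $q$ gives (a).

(b) In Step 1, minimize $(g^Ty,y_1,y_2,\dots)$ lexicographically. Then $v=(\bar x,\bar y)$ is a vertex of $\hat Z$. In Step 3, put $F=\{(x,y):x=\bar x,\ y_j=\bar y_j\text{ for }q<j\le\kappa\}$.

The set $H\cap F$ is a face of $H$, and its vertices are binary in the coordinates $q,\dots,\kappa$. By induction on the order of generation, these vertices satisfy all existing cuts. Thus $H\cap F\subseteq\hat Z$. Moreover, $v\notin H\cap F$, since $v$ is extreme in $\hat Z$ and has a fractional $y_q$.

Hence, $v$ belongs to the convex set $L$ of points of $F$ that lexicographically precede all points of $H\cap F$. Since $L\cap H=\emptyset$, Helly's theorem gives at most $d+1$ members of the description of $H$ that have no common solution in $L$. Fix such a family for each pair $(H,F)$, and always choose the cut from it.

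The number $n_q$ of cuts of index $q$ then satisfies

$$n_q\le(d+1)2^{\kappa-q}(1+n_1+\dots+n_{q-1}).$$

Therefore $1+\sum_qn_q\le\prod_q(d+2)2^{\kappa-q}$. □

## 3. Components of the construction

We shall define a cone $C_N$ that has $N+1$ nontrivial rows and is a projection of two copies of $C_{\sqrt N}$. Once the rows of the smaller cones are present as cuts, a binary variable will make the rows of $C_N$ eligible in Step 3. Repeating this $k$ times gives the doubly exponential growth.

Throughout this section, $n\ge2$ is an integer, $N=n^2$, and $\|\cdot\|$ is the maximum norm. A *fixed power* of $N$ is $N^r$ for a positive integer $r$ that does not depend on $n$. A quantity is *moderate* if its absolute value is bounded by a fixed power of $N$.

We use the following sensitivity theorem [10, Theorem 10.5]. Suppose that a matrix has $p$ columns, and that the inverses of its nonsingular submatrices have entries bounded by $\beta$ in absolute value. Consider two solvable linear programs with this inequality matrix, the same objective, and right-hand sides $b$ and $b'$. Then each optimal solution of one is within $p\beta\|b-b'\|$ of an optimal solution of the other. By Cramer's rule, $p\beta$ is moderate when $p$ is constant and the entries have moderate numerators and denominators.

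### 3.1. A family of cones that is closed under composition

For $h\in R$ and $p\in R^2$, let $\ell_t(h,p)=p_2-2tp_1+t^2h$. For $i=0,\dots,n$, define

$$E_{n,i}(h,p,p')=n^2\ell_{i/n}(h,p)-\ell_{i\bmod2}(h,p'),$$

and let

$$C_n=\{(h,p,p')\in R^5:\ h\ge0,\ E_{n,i}(h,p,p')\ge0,\ \forall i\},$$

$$S=\{(h,p,p',p'')\in R^7:\ (h,p,p')\in C_n,\ (h,p',p'')\in C_n\}.$$

Write $\Pi(h,p,p',p'')=(h,p,p'')$ and $e=(0,0,1,0,0)$.

Each row of $S$ has integer coefficients whose absolute values sum to at most $5N$. Each has slack at least $1$ at $\sigma^\circ=(1,0,1,0,1,\frac12,0)$. In particular, $S$ is full-dimensional.

**Proposition 3.** $\Pi S=C_N$.

*Proof.* Let $i_0$ (even) and $i_1$ (odd) be consecutive indices, in either order. For $l\in\{0,\dots,n\}$, put $b=l/n$ and $I=(n-l)i_0+li_1$. Then $I\equiv l\pmod 2$, and

$$(1-b)E_{n,i_0}(h,p,p')+bE_{n,i_1}(h,p,p')=n^2\ell_{I/N}(h,p)-\ell_b(h,p').$$

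Consequently,

$$E_{N,I}(h,p,p'')=n^2\big[(1-b)E_{n,i_0}+bE_{n,i_1}\big](h,p,p')+E_{n,l}(h,p',p''). \tag{4}$$

Every $I\in\{0,\dots,N\}$ arises in this way, so $\Pi S\subseteq C_N$.

Conversely, let $(1,p,p'')\in C_N$. Let $i_0/n$ and $i_1/n$ be the ends of an interval of the grid $\{0,1/n,\dots,1\}$ that contains, or is nearest to, $p_1$. These indices minimize $\ell_{i/n}(1,p)$ within their parity classes. Since $\ell_0(1,\cdot)$ and $\ell_1(1,\cdot)$ are affine coordinates on $R^2$, we can choose $p'$ to make both rows tight. Then $(1,p,p')\in C_n$, and (4) gives $(1,p',p'')\in C_n$. Scaling covers $h>0$, and the closedness of $\Pi S$ covers $h=0$. □

Define

$$t_j=\frac jN,\qquad \xi_j=t_j-\frac1{4N},\qquad \varphi(\xi)=\max_{0\le j\le N}(2t_j\xi-t_j^2).$$

The breakpoints of $\varphi$ are $t_j+1/(2N)$, for $0\le j<N$. Since $\ell_0$ and $\ell_1$ vanish at $(1,\frac12,0)$, Proposition 3 gives

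$$(1,\xi,u,\pi,\tfrac12,0)\in S\text{ for some }\pi\in R^2\iff u\ge\varphi(\xi). \tag{5}$$

Such a $\pi$ is moderate whenever $\xi$ and $u$ are, because the rows of $S$ bound $\ell_0(1,\pi)$ and $\ell_1(1,\pi)$ from both sides.

For $0\le j\le N$, let $Q_j$ be the three-dimensional polyhedron of points $(1,\xi_j,u,\pi,\frac12,0)\in S$. We call $u$ the *height* of such a point.

**Proposition 4.** *There are fixed powers $R$ and $1/\rho$ of $N$, with $\rho\le1/(6N^2)$, such that the following hold for $0\le j\le N$.*

(a) *If $\hat\sigma\in S$, $A\in R^5$, and $\Pi\hat\sigma+A\in C_N$, then some $\sigma$ satisfies $\Pi\sigma=A$, $\|\sigma\|\le R\|A\|$, and $\hat\sigma+\sigma\in S$.*

(b) *No vertex of $Q_j$ has height in $(\varphi(\xi_j),\varphi(\xi_j)+\rho]$.*

(c) *Let $\tau$ be a vertex of $Q_j$ of height $\varphi(\xi_j)$, and let $\hat\tau\in S$ satisfy $E_{N,j}(\Pi\hat\tau)\ge\frac12$. Then there is a moderate vector $D$ with $\Pi D=e$ such that*

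$$\tau+\beta D\in S\quad\text{and}\quad\tau-\beta D+\hat\tau\in S,\qquad\forall\beta\in[0,\rho].$$

*Proof.* Part (a) follows from Proposition 3 and the sensitivity theorem with a zero objective. Part (b) holds because the vertices of $Q_j$ have moderate denominators.

For (c), we first show that exactly three rows of $S$ are tight at $\tau$. In the first copy of $C_n$, a tight row must minimize $|\xi_j-i/n|$ within its parity class. This minimizer is unique, because $\xi_j$ is not a multiple of $1/n$. Hence, at most two rows are tight there. If two are tight, then they are consecutive, and subtracting them gives $2n\pi_1\equiv\pm2N\xi_j\equiv\frac12\pmod1$.

In the second copy, the rows read $\ell_{l/n}(1,\pi)\ge0$. At most two are tight, and if two are tight, then $2n\pi_1$ is an integer. Thus, at most three rows are tight in all.

Since $\tau$ is a vertex, there are exactly three tight rows $L_1,L_2,L_3$, and they are linearly independent in $(u,\pi)$. The form $E_{N,j}\circ\Pi$ is nonnegative on $S$ and vanishes at $\tau$. By Farkas' lemma,

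$$E_{N,j}\circ\Pi=\omega_1L_1+\omega_2L_2+\omega_3L_3,\qquad\omega\ge0.$$

We may therefore assume that $\omega_1L_1(\hat\tau)\ge1/6$. Let $D$ change only $(u,\pi)$, with $L_2(D)=L_3(D)=0$ and $\omega_1L_1(D)=N^2$. Then $E_{N,j}(\Pi D)=N^2$, and so $\Pi D=e$.

For $0\le\beta\le1/(6N^2)$, the three rows hold at both points in (c). The vector $D$ is moderate, being determined by $L_2(D)=L_3(D)=0$ and $\Pi D=e$. The positive slacks at $\tau$ have moderate reciprocals. Hence, all other rows hold at $\tau\pm\beta D$ once $1/\rho$ is a sufficiently large fixed power of $N$, and adding $\hat\tau\in S$ preserves them. □

### 3.2. A linear program that visits the rows in order

Set

$$\sigma^*=5NR\,\sigma^\circ,\qquad\delta=\frac{\rho}{12NR},\qquad M=\frac2\delta,\qquad\Lambda=8M.$$

Every point within distance $R$ of $\sigma^*$ belongs to $S$.

Let $\zeta\in R^{54}$ consist of scalars $y,\alpha,a,w,\xi,\mu,\nu$, a vector $\sigma\in R^7$, and vectors $\pi_0,\dots,\pi_{19}\in R^2$. Write $\lambda=a-\xi$. Let $\gamma_1,\dots,\gamma_{18}$ be the affine functions

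$$\pm(\alpha-1),\qquad\pm\Big(y-\frac12+\frac{\lambda}{4\Lambda}\Big),\qquad\pm(\sigma-\sigma^*)_r\quad(r=1,\dots,7),$$

and let $\gamma_{19}=-\lambda/\Lambda$. Define further affine functions of $\zeta$ by

$$\begin{aligned}
A&=\tfrac12(\alpha,a,w,\alpha/2,0),\\
\tau_0&=(1,\ \xi+\tfrac3{4N},\ \nu,\ \pi_0,\ \tfrac12,\ 0),\\
\tau_l&=(1,\ \xi,\ \mu-\delta\gamma_l,\ \pi_l,\ \tfrac12,\ 0),\qquad l=1,\dots,19,\\
\chi&=\lambda+(2M+1)(\xi-2),\\
\eta&=w+M(\mu+\nu-5\xi/N).
\end{aligned}$$

For $-1\le i\le N$, let $P_i$ be the polytope given by

$$\sigma,\tau_0,\dots,\tau_{19}\in S, \tag{6a}$$

$$\xi\le\xi_N,\qquad\lambda\le\Lambda,\qquad w\ge2t_{-1}a-t_{-1}^2\alpha, \tag{6b}$$

$$|y|\le1,\qquad\text{all other coordinates of }\zeta\text{ lie in }[-B,B], \tag{6c}$$

$$w\ge2t_ja-t_j^2\alpha,\qquad j=0,\dots,i. \tag{6d}$$

The points constructed in the next two proofs have moderate coordinates that do not depend on $B$. We take $B$ to be a fixed power of $N$ that exceeds all of them in absolute value.

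Row $j$ of (6d) is equivalent to $E_{N,j}(A)\ge0$, and these rows will be the cuts. The function $\chi$ will play the role of the first-stage variable, and $\eta$ that of the cost. The conditions $\gamma_l\le0$ are imposed only through small penalties inside the vectors $\tau_l$. This is what will prevent them from producing additional violated facets.

**Proposition 5.** *Let $-1\le i\le N$ and $j=\min\{i+1,N\}$. The minimum $V_i$ of $\eta-2t_i\chi$ over $P_i$ is attained exactly on the face $F_i$ where*

$$\begin{gathered}
\alpha=1,\quad\sigma=\sigma^*,\quad\xi=\xi_j,\quad\mu=\varphi(\xi_j),\quad\nu=\varphi(\xi_j+\tfrac3{4N}),\\
w=2t_ia-t_i^2,\qquad y=\tfrac12-\tfrac{\lambda}{4\Lambda},\qquad0\le\lambda\le\Lambda.
\end{gathered} \tag{7}$$

*Furthermore:*

(a) *$F_i$ contains points with $\chi=0$, and these have $0<\lambda<\Lambda$.*

(b) *Every vertex of $F_i$ has $\lambda=0$ or $\lambda=\Lambda$.*

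(c) *If $i<N$, then $E_{N,j}(2A)=-\frac12-2N\lambda$ on $F_i$, and $V_i<V_{i+1}$.*

*Proof.* Put $t=t_i$ and $G=\max_l\gamma_l\ge|\alpha-1|$. By (5) and (6a), we have $\mu\ge\varphi(\xi)+\delta G$ and $\nu\ge\varphi(\xi+\frac3{4N})$. Together with $w\ge2ta-t^2\alpha$, this gives

$$\eta-2t\chi\ \ge\ 4t(2M+1)-t^2+(2-t^2)G+M\Phi(\xi), \tag{8}$$

where $\Phi(\xi)=\varphi(\xi)+\varphi(\xi+\frac3{4N})-(4t+\frac5N)\xi$.

The convex function $\Phi$ has left slope $-1/N$ at $\xi_j$ if $i<N$, and $-5/N$ if $i=N$. If $j<N$, its right slope there is $1/N$. Thus $\xi_j$ is its unique minimizer subject to $\xi\le\xi_N$. Since $2-t^2>0$, the least possible value in (8) is attained precisely under (7).

Every $\lambda\in[0,\Lambda]$ is feasible in (7). Indeed, the vectors $\pi_l$ exist by (5), and the rows of index less than $i$ hold because $a\ge t_i-1/(4N)$. This proves the first assertion. Part (a) follows because $\chi=0$ means that $\lambda=(2M+1)(2-\xi_j)$.

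On $F_i$, the only vector in (6a) that depends on $\lambda$ is $\tau_{19}$, whose height is $\varphi(\xi_j)+\delta\lambda/\Lambda$. Hence, $F_i$ is affinely isomorphic to a product of polytopes for $\pi_0,\dots,\pi_{18}$ with the part of $Q_j$ of height at most $\varphi(\xi_j)+\delta$. Since $\delta\le\rho$, Proposition 4(b) gives (b).

The identity in (c) follows by substitution. By (a), $V_i=\min\{\eta:\zeta\in P_i,\ \chi=0\}$. Every minimizer violates row $i+1$, so $V_i<V_{i+1}$. □

The next result is the key step. It splits a vertex having $y=1/2$ into a point with $y=0$ that satisfies (6a), and a point with $y=1$ that can be repaired by adding *any* suitably linked vectors having slack in the violated row.

**Proposition 6.** *Let $i<N$ and $j=i+1$, and let $\zeta$ be a vertex of $F_i$ with $\lambda=0$. Suppose that $\hat\sigma,\hat\tau_1,\dots,\hat\tau_{19}\in S$ and $\hat A$ satisfy $E_{N,j}(\hat A)=\frac12$ and*

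$$\Pi\hat\sigma=\hat A,\qquad\Pi\hat\tau_l-\hat A\in R_+e\quad(l=1,\dots,19). \tag{9}$$

*Then $\zeta=\frac12(\zeta^0+\zeta^1)$, where both points satisfy* (6b) *and* (6c)*, and where, with superscripts denoting values at these points:*

(a) *$y^0=0$, $A^0=0$, and $\zeta^0$ satisfies* (6a)*;*

(b) *$y^1=1$, $A^1=2A$, and $A^1,\sigma^1,\tau^1_1,\dots,\tau^1_{19}$ satisfy the relations* (9)*;*

(c) *$\tau_0^1$, $\sigma^1+\hat\sigma$, and $\tau_l^1+\hat\tau_l$ for $l=1,\dots,19$ all belong to $S$.*

*Proof.* Put $A^1=2A=(1,\xi_j,w,\frac12,0)$, which has norm $1$. Substitution gives

$$E_{N,r}(A^1)=(r-i)(r-i-\tfrac32),\qquad r=0,\dots,N. \tag{10}$$

This is negative only for $r=j$, where it equals $-\frac12$. Since $\hat A\in C_N$, we get $A^1+\hat A\in C_N$. Proposition 4(a) provides $\sigma^1$ with $\Pi\sigma^1=A^1$, $\|\sigma^1\|\le R$, and $\sigma^1+\hat\sigma\in S$.

We now define $\zeta^0$. Set $y,\alpha,a,w$ to zero, leave $\xi,\nu,\pi_0$ unchanged, and put

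$$\sigma^0=2\sigma^*-\sigma^1\in S,\qquad\mu^0=\mu+\rho/2.$$

All $\gamma_l$ vanish at $\zeta$, and $|\gamma_l^0|\le6NR$. Hence, for $l\ge1$, the height of $\tau_l$ increases by

$$\beta_l=\rho/2-\delta\gamma_l^0\in[0,\rho].$$

Since $\zeta$ is a vertex with $\lambda=0$, each such $\tau_l$ is a vertex of $Q_j$ of height $\varphi(\xi_j)$. Also, (9) gives $E_{N,j}(\Pi\hat\tau_l)\ge\frac12$. Take $D_l$ from Proposition 4(c), and choose $\pi_l^0$ so that $\tau_l^0=\tau_l+\beta_lD_l$.

Finally, put $\zeta^1=2\zeta-\zeta^0$, so that $\tau_l^1=\tau_l-\beta_lD_l$. Parts (a) and (c) now hold. Part (b) follows from

$$\Pi\tau_l^1-A^1=(\mu-w-\beta_l)e=\Big(\frac1{2N^2}-\beta_l\Big)e.$$

Both points satisfy (6b), because $\xi$ is unchanged, $\lambda$ becomes $\mp\xi_j$, and the last row of (6b) is homogeneous in $(\alpha,a,w)$. They satisfy (6c) by the choice of $B$. □

## 4. The instances and their runs

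### 4.1. Removing the large coefficients

The data of Section 3.2 involve powers of $N$, which we cannot afford to write down. We shall let earlier cuts perform the multiplications instead, using the fact that

$$(0,0,u',0,u)\in C_n\iff Nu'\ge u. \tag{11}$$

Put $\eta_0=(V_{N-1}+V_N)/2$ and $U_i=\min\{0,V_i-\eta_0\}$. By Proposition 5, $V_i<\eta_0$ for $i<N$, while $V_N>\eta_0$.

Consider the following affine functions $f$ of $\zeta$: the coordinates of $A,\sigma,\tau_0,\dots,\tau_{19}$, the three slacks in (6b), $\chi$, and $\eta-\eta_0$. Their coefficients are Laurent polynomials in $N$ with rational coefficients that do not depend on $n$. (For $\eta_0$, use (8), where both values of $\varphi$ lie on its last piece.)

Write $\zeta=(y,\zeta')$, and let $\bar f$ be the linear form on $R^{55}$ defined by

$$\bar f(u^0)=\theta f(\zeta)\qquad\text{for }u^0=\theta\,(1,y,\zeta'/B).$$

Choose a fixed power $1/\varepsilon$ of $N$ so large that, for each of these functions, $|\varepsilon f|\le\frac14$ under (6c), and

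$$\varepsilon\bar f=\sum_{r\ge0}N^{-r}f_r$$

is a finite sum in which the rational linear forms $f_r$ do not depend on $n$. For vectors $u^0,u^1,\ldots\in R^{55}$, define

$$[f]=\sum_rf_r(u^r). \tag{12}$$

This form has constant coefficients, and it equals $\varepsilon\bar f(u^0)$ whenever $u^r=N^{-r}u^0$ for all $r$.

Next, consider minimizing $\overline{\eta-\eta_0}$ over $u^0$, subject to the homogenized constraints (6), $\bar\chi=0$, and $\theta\le1$. The optimal value is $U_i$. By the sensitivity theorem, there is a fixed power $\Gamma$ of $N$ with the following property. Suppose that $u^0$ satisfies the homogenized bounds (6c) and $\theta\le1$, and violates each other constraint by at most $N^3s/\varepsilon$, where $s\ge0$. Then

$$\overline{\eta-\eta_0}\,(u^0)\ge U_i-\Gamma s. \tag{13}$$

The form $[(\eta-\eta_0)/\Gamma]$ is obtained from $[\eta-\eta_0]$ by shifting superscripts. Let $\bar r$ be the largest superscript occurring in any of our forms. It is an absolute constant.

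### 4.2. The recourse problem

For convenience, we first take $\Omega=[-1,1]$ and $\bar x=0$, and allow continuous variables in $[-1,1]$.

**Blocks.** There are levels $0,\dots,k$, each having $J=42+110\bar r$ *blocks*. Number the blocks of levels $1,\dots,k$ as $1,\dots,\bar c=kJ$, in order of level. Each block $b$ has variables $A_b\in R^5$ and $y_b$, with

$$\|A_b\|\le y_b\le1,\qquad\text{the first coordinate of }A_b\text{ nonnegative}. \tag{14}$$

At level $0$, $y_b$ is continuous and we impose $A_b\in C_2$. At all other levels, $y_b$ is binary.

For a block $c$ of level $j\ge1$, we use Sections 3 and 4.1 with $n=2^{2^{j-1}}$ and $N=2^{2^j}$. Its *helpers* are the $J$ blocks of level $j-1$. Of these, 42 are arranged in 21 pairs named $\sigma,\tau_0,\dots,\tau_{19}$. A pair *holds* $(h,p,p',p'')$ if its two $A$-vectors are $(h,p,p')$ and $(h,p',p'')$.

**Links.** When $y_c=1$, we require the pairs $\sigma,\tau_1,\dots,\tau_{19}$ to hold vectors that satisfy (9) with $\hat A=A_c$. Each such requirement compares two coordinates. We write these comparisons as inequalities and relax each by $8(1-y_c)$. By (14), they are strictly satisfied whenever $y_c\le\frac12$.

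**Controls.** Each block $c\in\{1,\dots,\bar c\}$ also has a *control*. It consists of vectors $u_c^0,\dots,u_c^{\bar r}\in R^{55}$, a scalar $\Theta_c$, and a binary variable $z_c$. Let $\theta_c$ be the first coordinate of $u_c^0$, let $[f]_c$ denote (12) in these variables, and abbreviate $\theta_0=1-\sum_c\Theta_c$. We impose

$$\theta_c\le\Theta_c,\qquad\text{every other coordinate of }u^0_c,\dots,u_c^{\bar r}\text{ lies in }[-\theta_c,\theta_c], \tag{15a}$$

$$[f]_c\ge0\quad\text{for the three slacks }f\text{ in (6b)}, \tag{15b}$$

$$\Theta_c-\theta_0\le2z_c,\qquad\Theta_c-\theta_0\le2(1-z_c),\qquad0\le z_c\le1. \tag{15c}$$

Control $c$ *proposes* the following values:

- $[\chi]_c$ for $x$, $[A]_c$ for $A_c$, and the second coordinate of $u_c^0$ for $y_c$;
- $\theta_c/2$ for the variable $y_b$ of each helper;
- for the 21 pairs, the $A$-vectors with which they hold $[\sigma]_c,[\tau_0]_c,\dots,[\tau_{19}]_c$;
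- for the other $110\bar r$ helpers, the $A$-vectors $\pm\frac12(0,0,u^r_{c,l},0,u^{r-1}_{c,l})$, where $1\le r\le\bar r$ and $1\le l\le55$;
- zero for all other block variables.

For $x$ and for each coordinate of each block, we impose

$$|\text{variable}-\text{sum of its proposals}|\le2\theta_0. \tag{15d}$$

**Objective.** For a sufficiently large absolute constant $K$, a positive integer, we minimize

$$K\Big(\sum_cc\,\Theta_c+(\bar c+2)^2\theta_0\Big)+\sum_c[(\eta-\eta_0)/\Gamma]_c. \tag{16}$$

The binary variables are ordered as $z_1,\dots,z_{\bar c},y_1,\dots,y_{\bar c}$.

There are $O(k)$ variables and constraints. The zero second-stage vector is feasible for every $x$, so A2 holds. Mapping $x$ and the continuous variables affinely onto $[0,1]$, dropping the constant in the objective, and clearing denominators gives A1 and integer data of magnitude $O(k^2)$. These operations do not affect the runs.

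### 4.3. Every run is forced

For $-1\le i\le N$, where $N$ belongs to block $c$, we say that the algorithm is in *state* $(c,i)$ if it is at Step 1 and its cuts are exactly the following:

- for each $1\le b<c$, all rows $E_{N_b,j}(A_b)\ge0$ of the cone belonging to block $b$, generated on $y_b$;
- for each $1\le b<c$, the cut $\Theta_b\le\theta_0$, generated on $z_b$;
- the rows $E_{N,j}(A_c)\ge0$ for $0\le j\le i$, generated on $y_c$.

The initial state is $(1,-1)$. In state $(c,i)$, the $A$-vector of every helper of $c$ is constrained to lie in $C_n$.

Given $\zeta$ and values $z_b\in[0,1]$ for $b\ne c$, define a point $\iota(\zeta)$ as follows. Set $\Theta_c=1$, $z_c=\frac12$, and $u_c^r=N^{-r}(1,y,\zeta'/B)$. Set the continuous variables of the other controls to zero, and let $x$ and the blocks equal their proposals.

The map $\iota$ is affine and injective. It gives $x=\varepsilon\chi$ and $(A_c,y_c)=(\varepsilon A,y)$, and the pairs hold $\varepsilon\sigma,\varepsilon\tau_0,\dots,\varepsilon\tau_{19}$.

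**Proposition 7.** *In state $(c,i)$, the LP value is $Kc+\varepsilon U_i/\Gamma$. If $i<N$, all optimal solutions lie in the set*

$$\{\iota(\zeta):\ \zeta\in F_i,\ z_b\in[0,1]\text{ for }b\ne c\}, \tag{17}$$

*which is a face of $\hat Z$. If $i=N$, they all lie in the face where $\Theta_c=1$ and $\theta_c=0$.*

*Proof.* First consider the face $\Theta_c=1$. Here $\theta_0=0$, the continuous variables of the other controls vanish, and $z_c=\frac12$. By (15d) and (11), $u_c^r=N^{-r}u_c^0$. Hence, $u_c^0$ is either zero or of the form $\theta_c(1,y,\zeta'/B)$ with $\zeta\in P_i$. In the latter case, $x=\varepsilon\theta_c\chi$, and the objective is

$$Kc+\varepsilon\theta_c(\eta-\eta_0)/\Gamma.$$

The choice $u_c^0=0$ is feasible. So are all points of (17), because $y\in[\frac14,\frac12]$ ensures (14) and the links.

By Proposition 5, the set (17) is therefore the face of $\hat Z\cap\{\theta_c=1\}$ on which $\eta-2t_i\chi$ is smallest. The sign of $V_i-\eta_0$ now gives the asserted value and location of the optimal solutions, subject to $\Theta_c=1$.

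It remains to exclude feasible points with $x=0$ and $s=1-\Theta_c>0$. Note that $s=\theta_0+\sum_{b\ne c}\Theta_b$. The cuts $\Theta_b\le\theta_0$ for $b<c$ give

$$\sum_bb\,\Theta_b+(\bar c+2)^2\theta_0-c-s\ \ge\ \big((\bar c+2)^2-c-1-c(c-1)\big)\theta_0\ \ge\ 0.$$

Thus, the first term of (16) is at least $Kc+Ks$.

In what follows, all implied constants are absolute. By (15a) and (15d), $x$ and the block variables differ from the proposals of control $c$ by $O(s)$. The row $E_{n,0}\ge0$, applied to the last $110\bar r$ helpers, gives $\|u_c^r-u_c^{r-1}/N\|=O(s)$. Hence, $[f]_c=\varepsilon\bar f(u_c^0)+O(s)$ for each of our forms.

The rows of $C_n$ and $C_N$ have coefficients of magnitude $O(N^2)$. So $u_c^0$ violates the homogenized constraints (6a), (6b), (6d), and $\bar\chi=0$ by $O(N^2s/\varepsilon)$. By (13),

$$[(\eta-\eta_0)/\Gamma]_c\ge\varepsilon U_i/\Gamma-O(s).$$

The other controls contribute at least $-O(s)$ to the last sum in (16). If $K$ exceeds the sum of these two implied constants, the point is not optimal. □

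**Proposition 8.** *In state $(c,i)$ with $i<N$, let $v=\iota(\zeta)$ be a vertex of* (17) *with $\lambda=0$, and let $H$ be the hull* (3) *for $y_c$. Then $H$ is full-dimensional, and $E_{N,i+1}(A_c)\ge0$ is the unique facet inequality of $H$ violated by $v$.*

*Proof.* To establish the dimension, take $x=0$ and $(A_c,y_c)=0$. For every other block, take $y_b=\frac12$ and a small interior point $A_b$ of its cone. Take all $z_b=\frac12$, and small continuous control variables that satisfy (15a) and (15b) strictly. These exist because (6b) and (6c) have a strict solution. All rows of $\tilde Z$ are then strict, except those of (14) for block $c$. So $H\cap\{y_c=0\}$ has codimension six.

Next, let all 21 pairs hold the same small $\hat\sigma\in S$. Take $y_b=\frac12$ for the helpers, $A_c=\Pi\hat\sigma$, $y_c=1$, and all other variables zero. These points belong to $H$, and their vectors $A_c$ affinely span $R^5$. Hence, $H$ is full-dimensional.

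Write $E$ for the function $E_{N,i+1}(A_c)$. It vanishes on $\tilde Z\cap\{y_c=0\}$. It is nonnegative on $\tilde Z\cap\{y_c=1\}$, by the links and Proposition 3. Since $E(v)<0$, some facet inequality $\psi\ge0$ of $H$ is violated by $v$. We claim that $E$ vanishes on any such facet.

Suppose, on the contrary, that a vertex $p$ of $H$ has $\psi(p)=0$ and $E(p)>0$. Then $y_c=1$ at $p$. Put $\omega=1/(2E(p))$. Multiply $A_c$, and the vectors held by the pairs $\sigma,\tau_1,\dots,\tau_{19}$ at $p$, by $\omega$. The resulting vectors satisfy the hypotheses of Proposition 6.

Let $\zeta^0$ and $\zeta^1$ be the points given by that proposition. Keeping the values $z_b$ of $v$, define

$$v^0=\iota(\zeta^0),\qquad v^1=\frac{\iota(\zeta^1)+\varepsilon\omega p}{1+\varepsilon\omega}.$$

We check that both points belong to $H$.

Because $\zeta^0$ and $\zeta^1$ satisfy (6b) and (6c), their images under $\iota$ satisfy $x\in\Omega$, (15), and the cuts $\Theta_b\le\theta_0$. They satisfy (14) and the links of block $c$ by Proposition 6(a), (b), and the choice of $\varepsilon$. The other links hold because $y_b\le\frac12$ for $b\ne c$.

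This leaves the cone rows for the earlier blocks. Blocks that are not helpers vanish, and the unpaired helpers lie in $C_n$ by (11). For the pairs, the rows hold at $v^0$ by Proposition 6(a), and at $v^1$ by Proposition 6(c). All rows not involving these pair cones hold at $v^1$ by convexity, since $p\in\tilde Z$.

Thus $v^0,v^1\in\tilde Z$, with $y_c=0$ and $y_c=1$, respectively. Moreover,

$$2v+\varepsilon\omega p=v^0+(1+\varepsilon\omega)v^1.$$

Applying the affine function $\psi$ gives

$$2\psi(v)=\psi(v^0)+(1+\varepsilon\omega)\psi(v^1)\ge0,$$

a contradiction. The facet therefore lies in the hyperplane $E=0$. Since $H$ is full-dimensional, $\psi$ is a positive multiple of $E$. □

*Proof of Proposition 1.* Consider a state $(c,i)$ with $i<N$. By Proposition 7, the LP solution lies in the face (17), and so does every vertex used to represent it.

By Proposition 5(b), each of these vertices has either $\lambda=0$ and $y_c=\frac12$, or $\lambda=\Lambda$ and $y_c=\frac14$. By Proposition 5(a), a vertex of the first kind must occur. All of them have $y_b=0$ for $b>c$.

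Step 3 therefore selects the variable $y_c$ and a vertex with $\lambda=0$. By Proposition 8, the cut is $E_{N,i+1}(A_c)\ge0$. It deletes the LP solution by Proposition 5(c), and the algorithm enters state $(c,i+1)$.

In state $(c,N)$, the LP solution lies in the face where $\Theta_c=1$ and $\theta_c=0$. On this face, all blocks vanish, $z_c=\frac12$, and the other $z_b$ range freely over $[0,1]$. Hence, $z_c$ is the only fractional binary variable at any vertex of the face, and Step 3 selects it.

This variable occurs only in (15c), and either binary value reduces these rows to $\Theta_c\le\theta_0$. Thus

$$H=\tilde Z\cap\{\Theta_c\le\theta_0\}.$$

The first point in the proof of Proposition 8, with block $c$ treated like the others, is interior to this set. The only violated facet is therefore $\Theta_c\le\theta_0$. It deletes the LP solution and, if $c<\bar c$, leads to state $(c+1,-1)$.

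Every run thus passes through all the states, generating

$$J\sum_{j=1}^k\big(2^{2^j}+2\big)>2^{2^k}$$

cuts in the same order.

Finally, the LP value in each state is at most $K\bar c$. All the inequalities $\Theta_b\le\theta_0$ are valid for $Z(\Omega)$, and they imply that $\theta_0\ge1/(\bar c+1)$. The last sum in (16) is at least $-O(\sum_c\theta_c)\ge-K$ for large $K$. Hence, $LB(\bar x)\ge K(\bar c+2)$, which proves the last assertion. □

*Remark 1.* The bound carries over to the full decomposition algorithm of [13]. Take one scenario, the first-stage cost $x$, and the first-stage constraint $x\ge1/2$. That algorithm convexifies over $\Omega$ without the remaining first-stage constraints. Its first master solution is $1/2$, so all the above cuts precede its first Benders' cut. □

## 5. Illustrative example

Consider a block of level 1, so that $n=2$ and $N=4$. At the vertex selected in state $(c,i)$, the vector $A_c$ is a positive multiple of $(1,\xi,w,\frac12,0)$. Table 1 lists the values (10) of the five rows of $C_4$ at this vector.

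**Table 1.** Row values at the selected vertices

| $i$ | $\xi$ | $w$ | $E_{4,0}$ | $E_{4,1}$ | $E_{4,2}$ | $E_{4,3}$ | $E_{4,4}$ |
|---|---|---|---|---|---|---|---|
| −1 | −1/16 | −1/32 | **−1/2** | 1 | 9/2 | 10 | 35/2 |
| 0 | 3/16 | 0 | 0 | **−1/2** | 1 | 9/2 | 10 |
| 1 | 7/16 | 5/32 | 5/2 | 0 | **−1/2** | 1 | 9/2 |
| 2 | 11/16 | 7/16 | 7 | 5/2 | 0 | **−1/2** | 1 |
| 3 | 15/16 | 27/32 | 27/2 | 7 | 5/2 | 0 | **−1/2** |

After the first step, each selected vertex lies on the latest cut and violates only the next row. That row changes the slope of the LP value function at $\bar x$, which moves the selected vertex forward by one position.

At the LP solution itself, the value of row $r$ is

$$(r-i)\big(r-i-\tfrac32-2N\lambda\big),\qquad\text{with }\lambda>1.$$

This point violates *all* the remaining rows, and the last row alone would give the same bound as all five. Algorithm SP cannot use that row earlier, because the selected vertex satisfies it. At level $k$, the same pattern extends over $2^{2^k}+1$ rows.

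## 6. Summary and conclusion

For recourse problems having $d$ variables and $O(d)$ constraints, Algorithm SP generates at most $2^{2^{O(d\log d)}}$ cuts. We have shown that $2^{2^{\Omega(d)}}$ cuts can be unavoidable, even with one first-stage variable, small integer data, and the most favorable choices at every step. At a vertex of the first-stage box, a singly exponential run always exists. The extension to nonextremal first-stage solutions thus adds an exponential to the best guarantee attainable by this routine.

The result concerns exact arithmetic, and we have not tried to reduce its large absolute constants. The proof uses the prescribed selection of the variable and the vertex, and the requirement that cuts be facets. It does not cover variants that admit other valid cuts or separate the LP solution directly, and the example suggests studying the latter. It also remains open whether the logarithmic factor in the upper bound is needed.
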